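# Multi-Armed Bandits with Endogenous Learning Curves: Optimal Constants and the Exact Price of Slow Learning

Claude

*Autonomous unpublished manuscript*

When options improve with use, a planner must find the one with the highest eventual performance from early outcomes that understate it. Tang, Li, Scheller-Wolf and Tayur model this as a multi-armed bandit (MAB) with learning curves. They prove a logarithmic bound when each arm's aptitude has a stable, nearly unbiased estimator. We strengthen their theorem in three steps. First, under their hypotheses we improve the bound at every horizon and divide its leading constant by 16, which is best possible. The new constant holds for any vanishing bias. Second, for parametric or nonparametric families of Bernoulli learning curves, we replace their hypotheses by a necessary and sufficient condition that determines the attainable constants. Third, we show that the Lai–Robbins constant remains attainable when this condition fails, at an additive price that can be exponential in the learning time of the best arm. We determine the exponent for every curve, horizon and leading constant by matching upper and lower bounds. One estimator attains it in all cases: the least aptitude consistent with the data.

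*Key words*: multi-armed bandit, upper confidence bound algorithms, learning curves, rising rested bandits, biased estimators, lower bounds

## 1. Introduction

Beginners have to be judged by what they will become. A surgical team adopting a difficult procedure may have weak early results and still turn out to be the best team. An advertisement may persuade only after many viewings. In both cases the option improves only while it is used, so a planner who gives up on it also loses the evidence that would correct the mistake.

Tang et al. (2025) formulate this problem as an MAB in which arm $a$ approaches an unknown *aptitude* $\alpha_a$ as it is pulled. Their L-UCB algorithm takes as input estimators $\hat\alpha_{a,n}$ computed from $n$ rewards. These must have a bounded-difference parameter $C_a>0$ (see Section 4.1) and small bias:

$$|\mathbb E\hat\alpha_{a,n}-\alpha_a|\le \bar b_{a,n}:=\frac1{10}\sqrt{\frac{2\log n}{nC_a}}.\tag{1}$$

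Their main result, Theorem 1 of that paper, bounds the number $T_a(t)$ of pulls of an arm with aptitude gap $\Delta_a$:

$$\mathbb E T_a(t)\le \frac{8\log t}{C_a\Delta_a^2}+2\zeta(1.24),\qquad 2\zeta(1.24)\approx 9.5.\tag{2}$$

This leaves open whether the constant is right, which curves admit such a bound, and what can be done for the others. We answer these three questions.

- **The optimal constant.** With the same estimators, we obtain $6\log t/(C_a\Delta_a^2)+3$ for all $t$, and asymptotically $\log t/(2C_a\Delta_a^2)$. Our finite-time bound also covers arbitrary bias (Theorem 1).
- **The exact hypothesis.** A bound that, like (2), is uniform over a family of curves exists if and only if an information rate of the family is positive. The same rate determines the attainable constants (Theorem 2).
- **The exact price of slow learning.** For an arbitrary family we attain any leading constant down to that of Lai and Robbins (1985). If the best arm needs $m$ pulls to become good, our additive term is $\exp(J_t+o(m))$ for an explicit $J_t$. No policy with the same leading constant has a smaller exponent, at any curve or horizon (Theorem 3).

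Section 2 reviews earlier work and Section 3 sets up the model. Section 4 treats given estimators. Section 5 constructs the optimal estimator and presents the two characterizations. Section 6 concludes. Proofs are in the Electronic Companions.

## 2. Literature Review

We draw on four streams of research: a) bandits with learning curves; b) upper confidence bound (UCB) algorithms; c) fragility of logarithmic regret; and d) universal tests.

**Bandits with learning curves.** Heidari et al. (2016) study improving arms without noise. Metelli et al. (2022) and Fiandri et al. (2024) treat noisy concave curves, and Amichay and Mansour (2025) treat linear ones; their worst-case bounds are polynomial in the horizon. Bouneffouf and Féraud (2016) and Cella et al. (2021) assume a known functional form.

After Tang et al. (2025), the closest work is Fiandri et al. (2025), who analyze Thompson sampling on unknown nondecreasing curves. Their bound has a logarithmic term of Lai–Robbins type. Unless forced exploration is tuned to the instance, it also has a term exponential in the time the best arm needs to overtake the others. They give a lower bound in terms of that time as well. We identify the optimal exponent as a function of the whole curve, and compare the results in Section 5.4.

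**UCB algorithms.** KL-UCB attains the Lai–Robbins constant for stationary rewards (Cappé et al. 2013). We borrow the form of its index and the device of comparing all indices with a fixed level; see also Lattimore and Szepesvári (2020). Kocsis and Szepesvári (2006) consider sample means with convergent expectations, and Liu et al. (2026) allow general estimators with an assumed concentration rate. Theorem 1 uses these standard tools. Its contribution is the sharp dependence on $C_a$ and on the bias.

**Fragility of logarithmic regret.** Lykouris et al. (2018) show that logarithmically much corruption can defeat a policy with logarithmic regret, which already points to an exponential price. Fan and Glynn (2025) trace the heavy regret tails of optimized policies to poor early rewards from the best arm, and show that extra exploration lightens these tails. Our lower bound uses that mechanism and the change of measure of Lai and Robbins (1985). Jin and Zhou (2026) keep the Lai–Robbins constant at a cost linear in the corruption. Their budget is charged in every round, even when the affected arm is idle, so it does not control an arm that stays weak because it is neglected.

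**Universal tests.** Minimizing a functional over a confidence band is due to Donoho (1988). That one acceptance region can have the optimal error exponent against all alternatives goes back to Hoeffding (1965). Our estimator combines these two ideas.

## 3. Problem Formulation and Model Setup

### 3.1. The Multi-Armed Bandit Model

There are $K\ge2$ arms. The $s$th pull of arm $a$ yields $r_a^{(s)}$, and all rewards are independent. A policy pulls one arm per round, may randomize, and does not know the horizon. Let $a^*$ be an arm of largest aptitude and let $\Delta_a=\alpha_{a^*}-\alpha_a$. Theorem 1 needs no further structure. Elsewhere we use the Bernoulli model of Tang et al. (2025), with nondecreasing curves.

**Definition 1 (Learning curve).** *A curve is a nondecreasing function $\theta:\{1,2,\dots\}\to(0,1)$ with aptitude $\alpha(\theta):=\lim_s\theta(s)<1$. It is $\eta$-regular, for $0<\eta<1/2$, if its values lie in $[\eta,1-\eta]$.*

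Every curve is $\eta$-regular for some $\eta$. The reward $r_a^{(s)}$ is Bernoulli with mean $\theta_a(s)$, and $\alpha_a=\alpha(\theta_a)$. The planner knows only that $\theta_a$ lies in a family $\mathcal F_a$, such as a family of sigmoids or the family of all curves.

We write $\mathrm{kl}$ for the Bernoulli Kullback–Leibler divergence and put

$$\mathrm{kl}^+(x,q)=\mathrm{kl}(x,q)\mathbb 1\{x<q\},\qquad D_n(\phi,\theta)=\sum_{s=1}^n\mathrm{kl}(\phi(s),\theta(s)).$$

### 3.2. Regret

Let $\Theta_a(n)=\sum_{s\le n}\theta_a(s)$. These functions are convex, so a planner who knows the curves and the horizon uses a single arm (Heidari et al. 2016). The expected regret against that planner is

$$R(t)=\max_a\Theta_a(t)-\mathbb E\sum_a\Theta_a(T_a(t)).$$

It is governed by $N(t):=\sum_{a\ne a^*}\mathbb ET_a(t)$, so we state our theorems for pull counts.

**Proposition 1.** *Let $\mu=\max_{a\ne a^*}\alpha_a$ and suppose $\theta_{a^*}(m)\ge\beta>\mu$. Then*

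$$(\beta-\mu)N(t)-m\le R(t)\le N(t)+m.$$

*On a fixed instance with $N(t)=O(\log t)$, we also have $R(t)\le\sum_a\Delta_a\mathbb ET_a(t)+o(\log t)$.*

## 4. SL-UCB Algorithm and Regret Bounds

### 4.1. The SL-UCB Algorithm

Let $\hat\alpha_{a,n}$ be a function of the first $n$ rewards of arm $a$. It has *bounded-difference parameter* $C_a$ if changing the $i$th reward changes it by at most $w_{a,n}^{(i)}$, where $n\sum_i(w_{a,n}^{(i)})^2\le1/C_a$ for all $n$. The inequality of McDiarmid (1989) then says that $\xi_{a,n}:=\sqrt{2nC_a}\,(\hat\alpha_{a,n}-\mathbb E\hat\alpha_{a,n})$ satisfies

$$P(\xi_{a,n}\ge z)\le e^{-z^2},\qquad P(\xi_{a,n}\le -z)\le e^{-z^2}\qquad(z\ge0).\tag{3}$$

Fix $\rho\ge1$ and let $\ell(t,n)=\log\big(t(1+\log t)^2n^2\big)$. The sharpened L-UCB algorithm (SL-UCB) runs Algorithm 1 with the index

$$B_{a,t,n}=\hat\alpha_{a,n}+\bar b_{a,n}+\sqrt{\frac{\rho\,\ell(t,n)}{2nC_a}}.$$

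**Algorithm 1: Index Policy Pseudo Code**

1. In rounds $1,\dots,K$, pull each arm once.
2. In round $t>K$, pull an arm that maximizes $B_{a,t,T_a(t-1)}$.

### 4.2. SL-UCB Regret Bounds

Two quantities measure harmful bias. The first counts the sample sizes at which arm $a$ is overrated. The second measures how badly the best arm is underrated:

$$k_a(y)=\#\{n:\mathbb E\hat\alpha_{a,n}>y+\bar b_{a,n}\},\qquad H(q)=\sup_n\,2nC_{a^*}\big(q-\bar b_{a^*,n}-\mathbb E\hat\alpha_{a^*,n}\big)_+^2 .$$

The algorithm knows neither.

**Theorem 1.** *Let the estimators have bounded-difference parameters $C_a>0$ and arbitrary bias. For every suboptimal arm $a$, all $y<q$ and all $t\ge1$, SL-UCB satisfies*

$$\mathbb ET_a(t)\le\frac{\big(\sqrt{\rho\,\ell(t,\nu)}+0.4\sqrt{\log\nu}+1\big)^2}{2C_a(q-y)^2}+k_a(y)+2+\exp\frac{H(q)}{\rho-1},\tag{4}$$

*where $\nu=\min\{t,\,1+8\rho\log t/(C_a(q-y)^2)\}$. When $\rho=1$, the last term means $1$ if $H(q)=0$ and $\infty$ otherwise. Moreover, for $\rho=1$:*

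*(a) If (1) holds for all arms and all $n$, then*

$$\mathbb ET_a(t)\le\frac{6\log t}{C_a\Delta_a^2}+3\quad\text{for all }t,\qquad \mathbb ET_a(t)\le(1+o(1))\frac{\log t}{2C_a\Delta_a^2}.$$

*The $o(1)$ term depends only on $t$ and $C_a\Delta_a^2$.*

*(b) If the biases tend to zero, however slowly, then $\limsup_t\mathbb ET_a(t)/\log t\le1/(2C_a\Delta_a^2)$.*

**Remark.** Part (a) is smaller than (2) at every $t$, and the factor $1/2$ cannot be lowered. Indeed, for constant curves the sample mean is unbiased with $C_a=1$. Any policy with logarithmic regret on all such instances has $\liminf_t\mathbb ET_a(t)/\log t\ge1/\mathrm{kl}(\alpha_a,\alpha_{a^*})$ (Lai and Robbins 1985). This is asymptotic to $1/(2\Delta_a^2)$ as both aptitudes tend to $1/2$. Example 4 shows that the factor $1/(\rho-1)$ is also optimal.

## 5. LA-UCB Algorithm and Regret Bounds

We now stop assuming that an estimator is supplied, and construct one from the family $\mathcal F_a$.

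### 5.1. The LA-UCB Algorithm

For a sequence $y$, let $\|y\|_n=\max_{k\le n}|\sum_{s=k}^ny(s)|$. A curve $\phi$ *fits* the first $n$ rewards of arm $a$ if

$$\|r_a-\phi\|_n\le u_n:=\sqrt{n\log(2n)}.$$

The *least-aptitude estimator* is

$$\check\alpha_{a,n}=\inf\{\alpha(\phi):\phi\in\mathcal F_a\text{ fits the first }n\text{ rewards}\},\qquad\inf\emptyset=1.$$

**Definition 2 (Rate).** *A rate is a continuous function $d:[0,1]\times[0,1)\to[0,\infty)$ with $d\le\mathrm{kl}^+$, such that $d(x,q)$ is nonincreasing in $x$ and strictly increasing in $q$ for $q\ge x$.*

Examples are $\mathrm{kl}^+/\rho$ and $2(q-x)_+^2/\rho$ with $\rho\ge1$. A smaller rate means more exploration. The least-aptitude UCB algorithm (LA-UCB) with rate $d$ runs Algorithm 1 with

$$B_{a,t,n}=\sup\{q\in[0,1):n\,d(\check\alpha_{a,n},q)\le\log t\}.$$

To compare it with arbitrary policies, define for $0<x<q<1$

$$c_a(x,q)=\limsup_{t\to\infty}\ \sup\frac{\mathbb ET_a(t)}{\log t}.$$

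The supremum runs over instances from the families with $\alpha_a\le x$ and $\max_b\alpha_b\ge q$, and is zero if there are none.

**Definition 3 (Efficiency).** *A policy is uniformly logarithmic if every $c_a(x,q)$ is finite. It is uniformly $d$-efficient if $c_a(x,q)\le1/d(x,q)$ for all $a$ and $x<q$. It is $d$-efficient if this inequality holds whenever the other arms' curves are held fixed and the supremum runs over $\theta_a$ alone.*

Suppose the hypotheses of Tang et al. (2025) hold throughout the families, and let $C=\min\{1,\min_aC_a\}$. Then (2) gives uniform efficiency at rate $C(q-x)_+^2/8$, and Theorem 1 gives it at rate $2C(q-x)_+^2$.

### 5.2. A Necessary and Sufficient Condition

Define the *information rate* of $\mathcal F_a$, with $\inf\emptyset=\infty$, by

$$I_a(x,q)=\liminf_{n\to\infty}\frac1n\inf\{D_n(\phi,\theta):\phi,\theta\in\mathcal F_a,\ \alpha(\phi)\le x,\ \alpha(\theta)\ge q\}.$$

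**Theorem 2.** *Suppose all curves in the families are $\eta$-regular, and the aptitudes of each family fill the same interval $\mathcal U$. For every rate $d$, the following are equivalent:*

*(i) Some policy is uniformly $d$-efficient.*

*(ii) $I_a(x,q)\ge d(x,q)$ for all $a$ and all $0<x<q<1$.*

*(iii) LA-UCB with rate $d$ is uniformly $d$-efficient.*

*A uniformly logarithmic policy exists if and only if $I_a(x,q)>0$ for all $a$ and all $0<x<q<1$.*

When every admissible level is also a possible aptitude, the answer is all or nothing.

**Corollary 1.** *In Theorem 2, let $\mathcal U=[\eta,1-\eta]$. If $\sup_{\theta\in\mathcal F_a}(\alpha(\theta)-\theta(n))\to0$ for every $a$, then LA-UCB with rate $\mathrm{kl}^+$ is uniformly $\mathrm{kl}^+$-efficient. Otherwise no policy is uniformly logarithmic.*

**Example 1 (Slow convergence).** Let each family consist of the $\eta$-regular curves with $\alpha(\theta)-\theta(s)\le s^{-1/4}$. Corollary 1 gives the Lai–Robbins constant uniformly. Yet no estimator satisfies (1) on this family. For large $n$ it contains both the constant curve $1/2$ and the curve that jumps from $1/2$ to $1/2+n^{-1/4}$ after pull $n$. Any $\hat\alpha_{a,n}$ has bias at least $n^{-1/4}/2$ on one of them.

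**Example 2 (An intermediate constant).** Let $\mathcal U=[0.5,0.9]$, and let a curve equal $\alpha/2$ for an unknown number of pulls and $\alpha$ afterwards. Curves with aptitudes $x<q$ differ at every pull by at least $\min\{(q-x)/2,\,0.05\}$, so a uniformly logarithmic policy exists. However, $I_a(x,q)\le\mathrm{kl}(x/2,q/2)\le\mathrm{kl}(x,q)/2$ for $x<q$ in $\mathcal U$. Uniform efficiency therefore costs at least twice the Lai–Robbins constant.

### 5.3. The Exact Price of Slow Learning

Now let the families be arbitrary. For a curve $\theta$ of arm $b$, a level $q$ and $1\le t\le\infty$, define

$$J_t(\theta,q)=\sup_{n\ge0,\ \phi\in\mathcal F_b}\Big\{\min\big(\log t,\ n\,d(\alpha(\phi),q)\big)-D_n(\phi,\theta)\Big\}\ \ge0.\tag{5}$$

Informally, the first $n$ rewards imitate a weaker curve $\phi$ with probability about $e^{-D_n(\phi,\theta)}$. An efficient policy with a competitor of aptitude $q$ must then neglect the arm until about round $e^{n\,d(\alpha(\phi),q)}$. The next theorem shows that the costliest such imitation accounts for the whole price.

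**Theorem 3.** *Fix a rate $d$, an arm $a^*$ and the curves of the other arms, and let $\mu=\max_{a\ne a^*}\alpha_a$. Fix $\eta$, a level $\beta\in(\mu,1-\eta]$ and $\varepsilon>0$. The inequalities below hold for all $m\ge1$, all $t\ge1$ and all $\eta$-regular curves $\theta$ of arm $a^*$ with $\theta(m)\ge\beta$.*

*(a) LA-UCB with rate $d$ is $d$-efficient. For a constant $M=M(d,K,\eta,\mu,\beta,\varepsilon)$, it satisfies*

$$N(t)\le(1+\varepsilon)\sum_{a\ne a^*}\frac{\log t}{d(\alpha_a,\beta)}+M\exp\big(J_t(\theta,\mu)+\varepsilon m\big).$$

*(b) For every $d$-efficient policy there is $c>0$, independent of $m$, $t$ and $\theta$, such that*

$$1+N(t)\ge c\exp\big(J_t(\theta,\mu)-\varepsilon m\big).$$

By Proposition 1, as $m\to\infty$ with $\log t=e^{o(m)}$, LA-UCB has

$$\log(1+R(t))=J_t(\theta,\mu)+o(m),$$

and no $d$-efficient policy has a smaller exponent. Once the leading constant is chosen, there is thus no further trade-off between curves or horizons on this scale. The algorithm is not told $m$, $\eta$ or $\beta$.

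With $d=\mathrm{kl}^+$, part (a) and Proposition 1 give, on every instance with a unique best arm,

$$\limsup_{t\to\infty}\frac{R(t)}{\log t}\le\sum_{a\ne a^*}\frac{\Delta_a}{\mathrm{kl}(\alpha_a,\alpha_{a^*})}.$$

### 5.4. LA-UCB with Unknown Learning Curves

**Corollary 2.** *If $\mathcal F_{a^*}$ is the family of all curves, then*

$$J_t(\theta,\mu)=\sup_{n\ge0,\ 0\le x\le\mu}\Big\{\min\big(\log t,\ n\,d(x,\mu)\big)-\sum_{s\le n}\mathrm{kl}^+(x,\theta(s))\Big\}.\tag{6}$$

*If also $d=\mathrm{kl}^+$ and $t\ge(1-\mu)^{-m}$, then*

$$e^{J_t(\theta,\mu)}=\prod_{s:\ \theta(s)<\mu}\frac{1-\theta(s)}{1-\mu}.$$

Suppose the best arm stays at $p<\mu$ for $m$ pulls and then jumps above a constant competitor $\mu$. The optimal price is then $((1-p)/(1-\mu))^m e^{o(m)}$. Without forced exploration, the Beta Thompson sampling bound of Fiandri et al. (2025) contains a term of order at least $(1-\mu)^{-m}$, which is exponentially larger.

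The next two examples have two arms, unrestricted families and $\theta_2\equiv1/2$. They are verified in Section EC.5.

**Example 3 (The sample mean is not optimal).** Let $\theta_1$ equal $0.1$ for $m$ pulls, $0.2$ for the next $m$, and $0.9$ afterwards. At $t=\lfloor e^{m/2}\rfloor$, KL-UCB has $N(t)=(1-o(1))t$ as $m\to\infty$. LA-UCB with rate $\mathrm{kl}^+$ has $N(t)=O(t^{1-\gamma})$ for a constant $\gamma>0$.

**Example 4 (Theorem 1 prices bias correctly).** Fix $\rho>1$. SL-UCB with sample means is efficient at rate $2(q-x)_+^2/\rho$. Let $\theta_1$ equal $1/2-\delta$ for $m$ pulls and $3/4$ afterwards. As $q\downarrow1/2$, the exponent in (4) is at most $2m\delta^2/(\rho-1)$ in the limit. For $t\ge e^m$, the exponent that no equally efficient policy can beat satisfies $J_t\ge m\big(2\delta^2/(\rho-1)-O(\delta^3)\big)$ as $\delta\to0$.

## 6. Concluding Remarks

The estimator hypotheses behind L-UCB are not needed for logarithmic regret or for the Lai–Robbins constant. What knowledge of the curves can provide is a guarantee that holds uniformly. Theorem 2 says when it does, and Theorem 3 gives the cost when it does not.

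The results have limits. Theorems 2 and 3 concern Bernoulli rewards and policies that do not know the horizon, and their lower-order constants may be large. Theorem 3 is sharp up to factors $e^{o(m)}$. Its lower-bound constant depends on the policy and on the competitors' curves, so it does not cover all arms slowing down together. Computing $\check\alpha_{a,n}$ is a linear optimization problem for unrestricted curves, but may be harder for other families. Fairness constraints, delayed feedback and numerical evaluation are left for future work.

# Electronic Companions

## EC.1. Proofs for Sections 3 and 4

### EC.1.1. Proof of Proposition 1

Write

$$R(t)=\Big[\max_a\Theta_a(t)-\Theta_{a^*}(t)\Big]+\mathbb E\Big[\sum_{s=T_{a^*}(t)+1}^t\theta_{a^*}(s)-\sum_{a\ne a^*}\Theta_a(T_a(t))\Big].$$

The first bracket lies in $[0,m]$ and vanishes for large $t$. The sum over $s$ has $t-T_{a^*}(t)$ terms. Each is at most $\alpha_{a^*}\le1$, and all but at most $m$ are at least $\beta$. Since $0\le\Theta_a(n)\le\mu n$ for $a\ne a^*$, the two-sided bound follows. For the last claim, use that for each $\varepsilon>0$ we have $\Theta_a(n)\ge(\alpha_a-\varepsilon)n-O_\varepsilon(1)$. ∎

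### EC.1.2. Proof of Theorem 1

The finite-time bounds are trivial for $t\le2$, so let $t\ge3$. Suppose arm $a$ is pulled in a round $\tau\in(K,t]$ after $n$ earlier pulls. Then either $B_{a^*,\tau,v}<q$ for some $v$, or $B_{a,t,n}\ge B_{a,\tau,n}\ge q$. Each $n$ occurs at most once, so

$$\mathbb ET_a(t)\le1+U+\sum_{n<t}P(B_{a,t,n}\ge q),\qquad U:=\sum_{\tau\ge3}\sum_{v\ge1}P(B_{a^*,\tau,v}<q).\tag{EC.1}$$

*The best arm.* Write $H=H(q)$ and $z=(\sqrt{\rho\ell(\tau,v)}-\sqrt H)_+$. By (3), $P(B_{a^*,\tau,v}<q)\le e^{-z^2}$. For $\rho>1$,

$$\rho\,\ell(\tau,v)\le(z+\sqrt H)^2\le\rho z^2+\frac{\rho H}{\rho-1},$$

so $e^{-z^2}\le e^{H/(\rho-1)}e^{-\ell(\tau,v)}$. With our convention this also holds for $\rho=1$. Since

$$\sum_{\tau\ge3}\sum_{v\ge1}e^{-\ell(\tau,v)}\le\frac{\pi^2/6}{1+\log2}<1,$$

we get $U\le e^{H/(\rho-1)}$.

*The suboptimal arm.* Put $g=q-y$ and $G_n=\sqrt{\rho\ell(t,n)}+0.4\sqrt{\log n}$. Note that $\sqrt{2nC_a}\,\bar b_{a,n}=0.2\sqrt{\log n}$. Hence, for all but $k_a(y)$ values of $n$, the event $B_{a,t,n}\ge q$ implies $\xi_{a,n}\ge g\sqrt{2nC_a}-G_n$.

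By (3), the terms of this kind with $n\le\nu$ sum to at most

$$\int_0^\infty e^{-(g\sqrt{2C_as}-G_\nu)_+^2}\,ds=\frac{G_\nu^2+\sqrt\pi G_\nu+1}{2C_ag^2}\le\frac{(G_\nu+1)^2}{2C_ag^2}.$$

For $t\ge3$ we have $2\log(1+\log t)\le1.35\log t$, and therefore $G_t\le2.5\sqrt{\rho\log t}$. If $\nu<n<t$, then $g\sqrt{2nC_a}\ge4\sqrt{\rho\log t}$. These remaining terms thus sum to at most $t\cdot t^{-2.25}\le1$. This proves (4).

*Part (a).* Take $y=\alpha_a$ and $q=\alpha_{a^*}$, so that $k_a(y)=H(q)=0$. For $t\ge3$ we have $(G_\nu+1)^2\le(2.5\sqrt{\log t}+1)^2\le12\log t$. Also $\nu=O(\log t)$, which gives $(G_\nu+1)^2=(1+o(1))\log t$.

*Part (b).* Take $\alpha_a<y<q<\alpha_{a^*}$, so that $k_a(y)<\infty$. All but finitely many $v$ have $\mathbb E\hat\alpha_{a^*,v}\ge q$, and together they contribute less than $1$ to $U$. Each remaining $\hat\alpha_{a^*,v}$ is bounded, because it has bounded differences. Hence $P(B_{a^*,\tau,v}<q)=0$ for large $\tau$, and $U<\infty$. Now (EC.1) gives $\limsup_t\mathbb ET_a(t)/\log t\le1/(2C_ag^2)$. Let $g\uparrow\Delta_a$. ∎

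## EC.2. Lemmas for Section 5

Put $\Lambda=\log(1/\eta)$ and $\operatorname{logit}p=\log(p/(1-p))$. For $q\le1-\eta$, every rate satisfies $d(x,q)\le\mathrm{kl}(0,q)\le\Lambda$. For a reference arm $b$, define

$$Z(q)=\sup_{n\ge1}n\,d(\check\alpha_{b,n},q).$$

The law of $Z(q)$ does not depend on the other arms.

**Lemma EC.1 (Counting pulls).** *Let $q_1\le q_2<1$, and let $S$ be a set of arms other than $b$ with aptitudes below $q_1$. Under LA-UCB,*

$$\sum_{a\in S}\mathbb ET_a(t)\le\mathbb E\min\{t,e^{Z(q_1)}\}+\sum_{a\in S}\Big(2+\frac{\mathbb EZ(q_2)}{d(\alpha_a,q_1)}+\frac{\log t}{d(\alpha_a,q_2)}\Big).$$

*Proof.* The maximal inequality of Hoeffding (1963), applied in reverse order, gives

$$P(\|r_a-\theta_a\|_n>u_n)\le2e^{-2u_n^2/n}=\frac1{2n^2}.$$

If $\theta_a$ fits, then $\check\alpha_{a,n}\le\alpha_a$. So the initial pull of $a$ and its pulls made while $\check\alpha_{a,n}>\alpha_a$ number at most $2$ in expectation.

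Consider any other pull of $a\in S$, made in round $\tau$ after $n\ge1$ earlier pulls. By continuity and monotonicity of $d$, for $q<1$ we have $B_{a,\tau,n}\ge q$ if and only if $n\,d(\check\alpha_{a,n},q)\le\log\tau$. If $\log\tau\ge Z(q)$, the index of $b$ is at least $q$. The index of $a$ is then at least $q$ too, and so $n\,d(\alpha_a,q)\le\log\tau$. There are three cases.

- $\log\tau<Z(q_1)$. There are at most $\min\{t,e^{Z(q_1)}\}$ such rounds in total.
- $Z(q_1)\le\log\tau<Z(q_2)$. Then $n\le Z(q_2)/d(\alpha_a,q_1)$.
- $\log\tau\ge Z(q_2)$. Then $n\le\log t/d(\alpha_a,q_2)$.

Each $n$ occurs at most once per arm, and the lemma follows. ∎

**Lemma EC.2 (Wrong curves rarely fit).** *There is a constant $M_\eta$ such that, for rewards from any $\eta$-regular curve $\theta$, any $n\ge1$ and any set $\mathcal G$ of curves,*

$$P(\text{some }\phi\in\mathcal G\text{ fits the first }n\text{ rewards})\le\exp\Big(M_\eta n^{2/3}-\inf_{\phi\in\mathcal G}D_n(\phi,\theta)\Big).$$

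*Proof.* Let $L=\lceil\sqrt n\rceil$ and group the curves of $\mathcal G$ by the vector $(\lfloor L\phi(s)\rfloor)_{s\le n}$. This vector is nondecreasing with entries in $\{0,\dots,L-1\}$, so there are at most $(n+1)^L$ groups. Curves in one group are within $n/L\le\sqrt n$ of each other in $\|\cdot\|_n$. Pick a representative $\phi\in\mathcal G$ of each group. If any member of the group fits, then

$$\|r-\phi\|_n\le u_n+\sqrt n.\tag{EC.2}$$

Put $\psi=(n\phi+1)/(n+2)$ and $\lambda_s=\operatorname{logit}\psi(s)-\operatorname{logit}\theta(s)$. The log-likelihood ratio of $\psi$ to $\theta$ on the first $n$ rewards is

$$W=D_n(\phi,\theta)-D_n(\phi,\psi)+\sum_{s\le n}\lambda_s(r^{(s)}-\phi(s)).$$

Both $\phi/\psi$ and $(1-\phi)/(1-\psi)$ are at most $1+2/n$, so $D_n(\phi,\psi)\le2$.

The sequences $\operatorname{logit}\psi$ and $\operatorname{logit}\theta$ are monotone, and are bounded in absolute value by $\log(n+1)$ and $\Lambda$. Summation by parts gives

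$$\Big|\sum_{s\le n}\lambda_s(r^{(s)}-\phi(s))\Big|\le\Big(|\lambda_1|+\sum_{k=2}^n|\lambda_k-\lambda_{k-1}|\Big)\|r-\phi\|_n\le3\big(\log(n+1)+\Lambda\big)\|r-\phi\|_n.$$

Thus (EC.2) implies $W\ge D_n(\phi,\theta)-O_\eta(n^{2/3})$. Since $\mathbb Ee^W=1$, Markov's inequality bounds the probability of (EC.2) by $\exp(O_\eta(n^{2/3})-D_n(\phi,\theta))$. Sum over the groups, using $L\log(n+1)=O(n^{2/3})$. ∎

**Lemma EC.3 (Time spent underrated).** *Let arm $b$ have an $\eta$-regular curve $\theta$, and let $q\le1-\eta$. Suppose that, for some $\kappa>0$ and integer $n_0\ge1$,*

$$D_n(\phi,\theta)\ge n\,d(\alpha(\phi),q)+\kappa n\quad\text{whenever }n>n_0,\ \phi\in\mathcal F_b,\ \alpha(\phi)<q.\tag{EC.3}$$

*Then only $n\le n_0$ can give a positive value in (5), so $J_t(\theta,q)\le\Lambda n_0$. Moreover, for $1\le t\le\infty$,*

$$\mathbb E\min\{t,e^{Z(q)}\}\le\exp\big(J_t(\theta,q)+M_{\eta,\kappa}\,n_0^{2/3}\big).$$

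*Proof.* The first claim follows from (EC.3), because $d(\alpha(\phi),q)=0$ when $\alpha(\phi)\ge q$. For the second, put $Z_n=n\,d(\check\alpha_{b,n},q)\in[0,\Lambda n]$. Then

$$\mathbb E\min\{t,e^{Z(q)}\}\le1+\sum_{n\ge1}\int_0^{\min(\log t,\Lambda n)}e^zP(Z_n>z)\,dz.$$

If $Z_n>z\ge0$, then $\check\alpha_{b,n}<1$. By continuity of $d$, some member of $\mathcal G=\{\phi\in\mathcal F_b:n\,d(\alpha(\phi),q)>z\}$ then fits.

For $\phi\in\mathcal G$ and $z\le\log t$, definition (5) gives $z-D_n(\phi,\theta)\le J_t(\theta,q)$. If $n>n_0$, (EC.3) gives $z-D_n(\phi,\theta)\le-\kappa n$. By Lemma EC.2, the expectation is therefore at most

$$1+\Lambda n_0^2\exp\big(J_t(\theta,q)+M_\eta n_0^{2/3}\big)+\sum_{n\ge1}\Lambda n\exp\big(M_\eta n^{2/3}-\kappa n\big).$$

The series converges to a constant depending only on $\eta$ and $\kappa$. Since $J_t\ge0$, the bound follows. ∎

**Lemma EC.4 (Separation after the learning time).** *Let $\theta$ be $\eta$-regular with $\theta(m)\ge\beta>\bar q$. For all $q\le\bar q$, condition (EC.3) holds with $\kappa=(\beta-\bar q)^2$ and $n_0=Am$, where $A=\lceil\Lambda/\kappa\rceil+2$.*

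*Proof.* Let $x=\alpha(\phi)<q$. We have the identity

$$\mathrm{kl}(x,\beta)-\mathrm{kl}(x,q)-\mathrm{kl}(q,\beta)=(q-x)(\operatorname{logit}\beta-\operatorname{logit}q)\ge0.$$

For $s\ge m$ we have $\phi(s)\le x<\beta\le\theta(s)$. The identity and Pinsker's inequality give

$$\mathrm{kl}(\phi(s),\theta(s))\ge\mathrm{kl}(x,\beta)\ge d(x,q)+2\kappa.$$

For $n>Am$ it follows that $D_n(\phi,\theta)\ge n\,d(x,q)+2\kappa n-m(\Lambda+2\kappa)\ge n\,d(x,q)+\kappa n$. ∎

**Lemma EC.5 (Change of measure).** *Let two instances differ only in the curve of arm $a$, which is $\phi$ in one and an $\eta$-regular $\theta$ in the other. Let $\tau\ge n\ge1$ and $0<p<1$. If a policy has $\mathbb E_\phi T_a(\tau)\le(1-p)n$, then*

$$\mathbb E_\theta[\tau-T_a(\tau)]\ge\frac p2(\tau-n)\exp\Big(-D_n(\phi,\theta)-\sqrt{2Vn/p}\Big),$$

*where $V=\sup\{x(1-x)(\operatorname{logit}x-\operatorname{logit}y)^2:0<x<1,\ \eta\le y\le1-\eta\}<\infty$.*

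*Proof.* The event $E=\{T_a(\tau)\le n\}$ has $P_\phi(E)\ge p$ by Markov's inequality. It depends on the rewards of arm $a$ only through the first $n$, because the decision to make pull $n+1$ precedes its reward.

Let $W$ be the log-likelihood ratio of $\phi$ to $\theta$ on those $n$ rewards. Under $\phi$ it has mean $D_n(\phi,\theta)$ and variance at most $Vn$. By Chebyshev's inequality, it exceeds $w:=D_n(\phi,\theta)+\sqrt{2Vn/p}$ with probability at most $p/2$. Therefore

$$P_\theta(E)=\mathbb E_\phi[e^{-W}\mathbb 1_E]\ge\frac p2e^{-w}.$$

On $E$ we have $\tau-T_a(\tau)\ge\tau-n$. ∎

## EC.3. Proofs of Theorem 2 and Corollary 1

*Step 1: necessity.* Take a uniformly logarithmic policy and $x<\mu<q$. We claim that $I_a(x,q)\ge1/c$ for every $c>c_a(x,\mu)$.

We may assume there are $\phi,\theta\in\mathcal F_a$ with $\alpha(\phi)\le x$ and $\alpha(\theta)\ge q$. Then $\mu\in\mathcal U$, so we can give every other arm a curve of aptitude $\mu$. Fix $c'\in(c_a(x,\mu),c)$ and let $\tau=\lfloor e^{n/c}\rfloor$. For large $n$, uniformly over such $\phi$ and $\theta$,

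$$\mathbb E_\phi T_a(\tau)\le\frac{c'}{c}\,n,\qquad\mathbb E_\theta[\tau-T_a(\tau)]=O(n).$$

The second estimate holds because every $c_b(\mu,q)$ is finite. Lemma EC.5 with $p=1-c'/c$ now gives $D_n(\phi,\theta)\ge n/c-O(\sqrt n)$ uniformly, which proves the claim.

In particular $I_a(x,q)>0$. Under (i) we get $I_a(x,q)\ge d(x,\mu)$, and letting $\mu\uparrow q$ gives (ii).

*Step 2: (ii) implies (iii).* Fix $x<q'<q$, and consider any instance with $\alpha_a\le x$ and $\alpha_b\ge q$. Define $\kappa>0$ by

$$3\kappa=\min_{0\le y\le q'}\big(d(y,q)-d(y,q')\big).$$

Choose a grid $0=x_0<\dots<x_k=q'$ with $d(x_{i-1},q)-d(x_i,q)\le\kappa$. By (ii) at the points $(x_i,q)$, $i\ge1$, there is an $n_0$, independent of the instance, with the following property. For $n>n_0$ and $\phi\in\mathcal F_b$ with $\alpha(\phi)\in(x_{i-1},x_i]$,

$$D_n(\phi,\theta_b)/n\ge d(x_i,q)-\kappa\ge d(\alpha(\phi),q)-2\kappa\ge d(\alpha(\phi),q')+\kappa.$$

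So (EC.3) holds at level $q'$, and Lemma EC.3 bounds $\mathbb Ee^{Z(q')}$ uniformly over instances. Lemma EC.1 with $S=\{a\}$ and $q_1=q_2=q'$ gives $\mathbb ET_a(t)\le\log t/d(x,q')+O(1)$ uniformly. Letting $q'\uparrow q$ proves (iii), which trivially implies (i).

*Step 3: positivity suffices.* Suppose $I:=\min_aI_a$ is positive. It is nonincreasing in its first argument and nondecreasing in its second, hence Lebesgue measurable. Put

$$d(x,q)=\iint_{x<y<z<q}\min\{1,I(y,z)\}\,dy\,dz.$$

This function is continuous and has the monotonicity required in Definition 2. It is at most $(q-x)_+^2/2\le\mathrm{kl}^+(x,q)$, so it is a rate. Monotonicity of $I$ gives $d\le I$, and Step 2 applies. ∎

*Proof of Corollary 1.* Suppose the convergence is uniform, and let $x<q'<q$. Curves with aptitude at least $q$ exceed $q'$ after a common number of pulls, while curves with aptitude at most $x$ never exceed $x$. Hence $I_a(x,q)\ge\mathrm{kl}(x,q')$. Let $q'\uparrow q$ and apply Theorem 2.

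Otherwise there are $a$, $\delta>0$ and curves $\theta^j\in\mathcal F_a$ with $\alpha(\theta^j)-\theta^j(j)\ge2\delta$. Along a subsequence, $\theta^j$ converges pointwise to an $\eta$-regular curve $\theta^\infty$, whose aptitude we call $y$. Monotonicity gives $\liminf_j\alpha(\theta^j)\ge y+2\delta$ along this subsequence.

Take $\phi\in\mathcal F_a$ with aptitude $y$. For each $n$, the infimum in the definition of $I_a(y,y+\delta)$ is at most $\lim_jD_n(\phi,\theta^j)=D_n(\phi,\theta^\infty)$. This is $o(n)$, because both curves tend to $y$. So $I_a(y,y+\delta)=0$, and Theorem 2 rules out a uniformly logarithmic policy. ∎

## EC.4. Proof of Theorem 3

*LA-UCB is $d$-efficient.* Fix the curves of all arms but $a$, including an arm $b$ with $\alpha_b\ge q$, and let $x<q'<q$. The curve of $b$ is regular and eventually exceeds $(q'+q)/2$. Lemmas EC.4 and EC.3 give $\mathbb Ee^{Z(q')}<\infty$. By Lemma EC.1, $\mathbb ET_a(t)\le\log t/d(x,q')+O(1)$ uniformly over $\theta_a\in\mathcal F_a$ with $\alpha_a\le x$. Let $q'\uparrow q$.

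For the rest of the proof, take $b=a^*$ and $\bar q=(\mu+\beta)/2$. Let $A$ be the corresponding constant from Lemma EC.4, and write $J=J_t(\theta,\mu)$. At every level $q\le\bar q$, only $n\le Am$ can give a positive value in (5). In particular $J\le\Lambda Am$.

*Part (a).* By uniform continuity, choose $q_1\in(\mu,\bar q]$ and $q_2\in[\bar q,\beta)$ such that

$$A\max_x\big(d(x,q_1)-d(x,\mu)\big)\le\frac\varepsilon2,\qquad d(x,\beta)\le(1+\varepsilon)\,d(x,q_2)\ \text{ for all }x\le\mu.$$

The first choice gives $J_t(\theta,q_1)\le J+\varepsilon m/2$. By Lemma EC.3,

$$\mathbb E\min\{t,e^{Z(q_1)}\}\le\exp\big(J+\varepsilon m/2+O(m^{2/3})\big).$$

Next apply Lemma EC.4 with $q_2$ in place of $\bar q$. Lemma EC.3 and Jensen's inequality give $\mathbb EZ(q_2)\le\log\mathbb Ee^{Z(q_2)}=O(m)$.

Insert both estimates in Lemma EC.1, with $S$ the set of all arms but $a^*$, and use $d(\alpha_a,q_1)\ge d(\mu,q_1)>0$. The logarithmic terms are as claimed, by the choice of $q_2$. Since $J\ge0$, the other terms total at most $Me^{J+\varepsilon m}$. All constants depend only on $d,K,\eta,\mu,\beta,\varepsilon$.

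*Part (b).* Put $\delta=\varepsilon/(8A)$ and fix a grid $0=x_0<\dots<x_k=\mu$ with $d(x_{i-1},\mu)-d(x_i,\mu)\le\delta$. Below, $m_0$ is a large constant that does not depend on $\theta$ or $t$. If $m<m_0$ or $J\le\varepsilon m$, the claim holds for any $c\le e^{-\Lambda Am_0}$. So assume $m\ge m_0$ and $J>\varepsilon m$.

Choose $(n,\phi)$ whose value $v$ in (5) exceeds $J-\varepsilon m/4$. Then $v>3\varepsilon m/4$, so $1\le n\le Am$ and $\alpha(\phi)<\mu$. Let $x$ be the smallest grid point with $x\ge\alpha(\phi)$, and set

$$z=\min\big(\log t,\ n\,d(\alpha(\phi),\mu)\big)-\frac{\varepsilon m}4,\qquad\tau=\lfloor e^z\rfloor\le t.$$

We have $z\ge v-\varepsilon m/4$ and $\varepsilon m/4\ge2\delta n$. Hence

$$\varepsilon m/2<z\le n\big(d(x,\mu)-\delta\big).$$

In particular $\delta<d(x,\mu)\le\Lambda$, so $0<x<\mu$.

If the curve of arm $a^*$ is replaced by $\phi$, that arm has aptitude at most $x$ and faces fixed competitors of largest aptitude $\mu$. The grid is finite and $\tau\ge\lfloor e^{\varepsilon m_0/2}\rfloor$. For large $m_0$, $d$-efficiency therefore gives

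$$\mathbb E_\phi T_{a^*}(\tau)\le\frac{\log\tau}{d(x,\mu)-\delta/2}\le n\,\frac{d(x,\mu)-\delta}{d(x,\mu)-\delta/2}\le(1-p)n,\qquad p:=\frac{\delta}{2\Lambda}.$$

Since $n\le Am$ and $z>\varepsilon m/2$, we can enlarge $m_0$ so that $\tau-n\ge e^z/2$ and $\sqrt{2Vn/p}\le\varepsilon m/4$. Lemma EC.5 then yields

$$N(t)\ge N(\tau)\ge\frac p4\exp\Big(z-D_n(\phi,\theta)-\frac{\varepsilon m}4\Big)=\frac p4e^{v-\varepsilon m/2}\ge\frac p4e^{J-\varepsilon m}.$$

Take $c=\min\{p/4,\,e^{-\Lambda Am_0}\}$. ∎

## EC.5. Proofs for Section 5.4

*Corollary 2.* Among curves of aptitude at most $x>0$, the curve $\min(\theta,x)$ minimizes every term of $D_n(\cdot,\theta)$. Its $s$th term is $\mathrm{kl}^+(x,\theta(s))$. Since $d(\cdot,\mu)$ is nonincreasing and vanishes above $\mu$, (6) follows, with $x=0$ included by continuity.

Now let $d=\mathrm{kl}^+$, and put $f_s(x)=\mathrm{kl}(x,\mu)-\mathrm{kl}^+(x,\theta(s))$ on $[0,\mu]$. The expression in (6) is at most $\sum_{s\le n}f_s(x)$. If $\theta(s)\ge\mu$, then $f_s\le0$. If $\theta(s)<\mu$, then $f_s$ is affine with negative slope on $[0,\theta(s)]$ and decreasing on $[\theta(s),\mu]$. In that case

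$$f_s\le f_s(0)=\log\frac{1-\theta(s)}{1-\mu}.$$

This proves the upper bound. It is attained at $x=0$ and $n=\#\{s:\theta(s)<\mu\}\le m$, because then $n\,\mathrm{kl}(0,\mu)\le\log t$. ∎

*Example 3.* KL-UCB uses the index $\sup\{q:n\,\mathrm{kl}^+(\bar r_{a,n},q)\le h(\tau)\}$, where $\bar r_{a,n}$ is the sample mean and $h(\tau)\sim\log\tau$ is nondecreasing. By the strong law, $\sup_nn\,\mathrm{kl}^+(\bar r_{2,n},0.499)$ is almost surely finite, and its law does not depend on $m$. So, with probability tending to one, the index of arm 2 is at least $0.499$ from round $2m$ on.

Also $\bar r_{1,2m}\le0.151$ with probability tending to one. For large $m$ we have $2m\,\mathrm{kl}(0.151,0.499)>0.53m>h(t)$. On both events, the index of arm 1 after $2m$ pulls stays below $0.499$ up to round $t$. Hence $T_1(t)\le2m$, and $N(t)=(1-o(1))t$.

For LA-UCB, let $f$ equal $0.1$ on $[0,1]$, $0.2$ on $(1,2]$ and $0.9$ afterwards. By (6) and Lemmas EC.3 and EC.4, there is a constant $A'$ such that

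$$\frac{J_t}m\le\max_{0\le v\le A',\ 0\le x\le1/2}\Big\{\min\big(\tfrac12,\ v\,\mathrm{kl}(x,\tfrac12)\big)-\int_0^v\mathrm{kl}^+(x,f(s))\,ds\Big\}.$$

The integral vanishes only if $v=0$, or $v\le1$ and $x\ge0.1$, or $v\le2$ and $x\ge0.2$. In each case $v\,\mathrm{kl}(x,1/2)<0.39$. The continuous function in braces is thus below $1/2$ everywhere on a compact set, so its maximum is below $1/2$. Apply Theorem 3(a) with learning time $2m+1$, $\beta=0.9$, $\eta=0.1$ and small $\varepsilon$. ∎

*Example 4.* Sample means have $C_a=1$ and $k_a(x)=0$ whenever $\alpha_a\le x$. They also have $H(q')<\infty$ for $q'<\alpha_{a^*}$. Hence (4) gives the stated efficiency.

Let $1/2<q<3/4$. Then $n(q-\mathbb E\bar r_{1,n})\le\min(n,m)(q-1/2+\delta)$, so $H(q)\le2m(q-1/2+\delta)^2$.

For the lower bound, take $n=m$ and $x=1/2-\rho\delta/(\rho-1)$ in (6), with $\delta$ small. Since $m\,d(x,1/2)\le m\le\log t$,

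$$\frac{J_t}m\ge\frac{2\rho\delta^2}{(\rho-1)^2}-\mathrm{kl}\big(x,\tfrac12-\delta\big)=\frac{2\rho\delta^2-2\delta^2}{(\rho-1)^2}+O(\delta^3)=\frac{2\delta^2}{\rho-1}+O(\delta^3).\qquad∎$$
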